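# Road clearance with delivery deadlines: hardness on a single road and nearly tight running times for small treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a disaster, blocked roads must be cleared in an order that lets relief goods reach every demand location on time. Briskorn, Kimms and Olschok proved that deciding whether such an order exists is strongly NP-complete, even with binary supplies, binary demands and a common deadline. This paper determines how the difficulty depends on the number $k$ of distinct deadlines and the treewidth $w$ of the network. If $k$ is unrestricted, the problem with binary supplies and demands is strongly NP-complete already on a path. For fixed $k$ and $w$, an exact algorithm runs in time $\tilde O(n^{k(w+2)})$, where $n$ is the number of nodes plus the total integer supply and demand. For all $k\ge1$ and $w\ge3$, this exponent cannot be lowered by more than one unless the 3-uniform hyperclique hypothesis fails. On trees the exponent is $2k$, which for $k\ge2$ is optimal up to one under the strong exponential time hypothesis. On planar networks the exponential time hypothesis forces an exponent of order $kw$. All lower bounds hold for binary supplies and demands.

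**Keywords** Humanitarian logistics · Disaster road clearance · Point-to-point connection · Treewidth · Fine-grained complexity

## 1 Introduction

Earthquakes, floods and storms can separate people from the places where relief goods are stored. Clearing debris takes time, and some locations need help sooner than others. A planner must therefore decide both which roads to reopen and in which order. The two decisions interact, because a road opened for an urgent delivery also determines which stocks can be reached later.

Briskorn et al. (2020) model this situation by the Basic Simultaneous Road Clearance and Distribution Problem (BSRCDP). One edge of a network is cleared per period, goods move freely along cleared edges, and every demand has a strict deadline. Their Theorem 1 states that BSRCDP is strongly NP-complete even if supplies and demands are binary and all deadlines coincide. The networks in its proof contain large complete bipartite graphs. The intended application, however, is mainly to sparse rural networks, which may consist of a single valley road or a tree with a few cross connections.

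We strengthen the theorem in two ways while keeping supplies and demands binary. First, with arbitrary deadlines the problem is strongly NP-complete on a path. Second, for $k$ distinct deadlines and treewidth at most $w$, we prove conditional lower bounds on the exponent of the running time and give an algorithm that nearly attains them. Table 1 lists these results. The hypotheses are stated in Sect. 3.1.

**Table 1** Exponent of $n$ for fixed $k$ and $w$, up to logarithmic factors

| Networks | Attained | Lower bound | Hypothesis |
|---|---|---|---|
| Paths, $k\ge3$ | $k+3$ | $k-1$ | SETH |
| Trees, $k\ge2$ | $2k$ | $2k-1$ | SETH |
| Treewidth $w\ge2$ | $k(w+2)$ | $k(w+1)-1$ | SETH |
| Treewidth $w\ge3$ | $k(w+2)$ | $k(w+2)-1$ | Hyperclique |
| Planar, treewidth $w\ge1$ | $k(w+2)$ | $\Omega(kw)$ | ETH |

The case $k=1$ is the setting of the earlier theorem. There the problem is W[1]-hard in the treewidth even on planar networks. For general networks of treewidth $w\ge3$, its exponent lies between $w+1$ and $w+2$ under the hyperclique hypothesis. Hardness on paths requires many deadlines unless P = NP, since the problem is polynomial once both $k$ and $w$ are fixed and the amounts are polynomially bounded.

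Section 2 reviews related work. Section 3 defines the problem and proves the hardness results. The algorithm is developed in Sect. 4, and Sect. 5 concludes.

## 2 Literature overview

With a common deadline, BSRCDP is the decision version of generalized point-to-point connection (GP2P) with unit edge costs. In GP2P every component of the chosen subgraph must have nonnegative total charge. Li et al. (1992) establish NP-hardness of the underlying point-to-point connection problem. Hajiaghayi et al. (2011) solve GP2P exactly on trees when the charges are polynomially bounded. Our dynamic program extends this result to bounded treewidth and several deadlines. Friggstad et al. (2025) prove APX-hardness for unit costs and charges $\pm1$. Nutov and Vaknin (2025) give an exact algorithm that is exponential in the number of charged nodes, and Zhao and Xiao (2026) give an $(8+\varepsilon)$-approximation. These works concern a single deadline.

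Several due dates occur in network construction problems, where a crew connects nodes to one depot. Minimizing maximum lateness in that model is polynomial on trees, and Wang and Averbakh (2022) show that it becomes NP-hard on cactus graphs. Our result on paths shows that scattered, limited supplies make even the simplest network hard.

Our methods draw on lower bounds for numerical problems. Abboud et al. (2022) obtain a tight bound for Subset Sum by checking the consistency of assignments through the convexity argument of Behrend (1946). Lemma 6 is a version of their encoding that also controls in which coordinates an item is nonzero. Related multidimensional bounds are due to Jansen and Rohwedder (2018) and Doron-Arad et al. (2024).

Jansen et al. (2013) and Bringmann et al. (2026) prove lower bounds for Bin Packing with few bins. Inserting them into the construction of Briskorn et al. (2020) already gives W[1]-hardness and an exponent $\Omega(w)$ for a common deadline on non-planar networks. That route does not give planarity, the product $kw$, or the exponent up to an additive constant.

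Bringmann and Slusallek (2021) use hypercliques to fix the exponent of subgraph detection for each treewidth from three on, and we use the hypothesis in the same role. The planar reduction follows the grid layout of Marx (2007). The observation that a monotone set meets few cells of a grid, used in Lemma 7, appears in Chan and Lewenstein (2015).

To our knowledge, Theorems 1–4 are new, apart from the special cases just mentioned.

## 3 Problem description and complexity results

Section 3.1 introduces the problem and the hypotheses. Section 3.2 encodes a vector version of Subset Sum in road networks, and Sect. 3.3 derives the complexity results.

### 3.1 The problem

We use the reduced formulation of Briskorn et al. (2020), in which all edges are initially blocked.

**BSRCDP:** Given are an undirected graph $G=(V,E)$, a supply $s_v$ at each node, and demands, each with a node, an amount and a deadline. Is there a sequence of distinct edges such that, in each period $t$, every component formed by the first $t$ edges has at least as much supply as demand due by $t$? If the sequence has fewer than $t$ edges, all of them count.

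The optimization version asks for a shortest such sequence. All data are nonnegative integers. Let $t_1<\dots<t_k$ be the distinct deadlines, and let $D_i(v)$ be the demand at $v$ due by $t_i$. We write $s(K)$ and $D_i(K)$ for sums over a node set $K$. The *size* of an instance is
$$n=|V|+s(V)+D_k(V).$$
In a *unit instance*, each node is empty, holds one unit of supply, or holds one unit of demand. For such instances $n\le2|V|$.

A *plan* is a chain $F_1\subseteq\dots\subseteq F_k\subseteq E$ such that, at each *stage* $i$, we have $|F_i|\le t_i$ and
$$D_i(K)\le s(K)\quad\text{for every component $K$ of }(V,F_i).\tag{1}$$

**Lemma 1** *An instance is feasible if and only if it has a plan. The shortest feasible sequence has length $\min|F_k|$, taken over all plans.*

*Proof* Given a feasible sequence, let $F_i$ consist of its first $t_i$ edges. Given a plan, list $F_1$, then $F_2\setminus F_1$, and so on. In a period $t\ge t_i$ all of $F_i$ is cleared, and further edges only merge components, which preserves (1). Demands fall due only in the periods $t_i$. □

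The next lemma allows us to use larger amounts in constructions.

**Lemma 2** *An instance of size $n$ with $k$ deadlines can be converted in linear time into an equivalent unit instance of size $O(n)$ with $k$ deadlines and no empty nodes. The graph changes only by the addition of leaves.*

*Proof* Move each unit of supply or demand from its node $v$ to a new leaf at $v$, keeping the stage at which a demand is due. Then give each old node one unit of supply and an extra leaf with a unit demand due at stage 1. The new deadlines are $t_i'=t_i+|V|+2D_i(V)$.

Take a plan for the old instance. Clear the edge to each demand leaf when that demand is due. At stage $i$, in each component $K$ of $(V,F_i)$, clear edges to supply leaves until $D_i(K)$ of them are attached. This is possible because $D_{i-1}(K)$ were attached before (with $D_0=0$) and $D_i(K)\le s(K)$. The result is a plan for the new instance.

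Conversely, let $(F_i')$ be a plan for the new instance. At stage $i$ all $|V|+D_i(V)$ leaves whose demand is due must be attached. A component $K$ of $(V,F_i'\cap E)$ therefore has to serve $|K|+D_i(K)$ units, and its old nodes supply only $|K|$. So at least $D_i(K)$ supply leaves are attached to it. This gives (1), as well as $|F_i'\cap E|\le t_i'-|V|-2D_i(V)=t_i$. □

We use three standard hypotheses.

- **ETH** says that, for some $\sigma>0$, 3-SAT with $\nu$ variables has no $O(2^{\sigma\nu})$ algorithm. It implies the same statement, with another $\sigma$, for 3-coloring of graphs with $\nu$ nodes (Impagliazzo et al. 2001).
- **SETH** says that there is no $\varepsilon>0$ such that, for every $q$, $q$-SAT has an $O(2^{(1-\varepsilon)\nu})$ algorithm (Impagliazzo and Paturi 2001).
- The **3-uniform hyperclique hypothesis** concerns the task of deciding whether a 3-uniform hypergraph on $N$ vertices has $\kappa$ vertices all of whose triples are hyperedges. It says that for no $\kappa\ge4$ and $\varepsilon>0$ can this be done in time $O(N^{\kappa-\varepsilon})$ (Lincoln et al. 2018).

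### 3.2 Encoding vector sums in road networks

**VECTOR SUM:** Given nonzero *items* $x_1,\dots,x_m\in\mathbb N_0^d$ and a target $b\in\mathbb N_0^d$, is there a set $S\subseteq\{1,\dots,m\}$ with $\sum_{j\in S}x_j=b$?

Let $U$ be the largest entry in the input. We assume $m\ge1$ and $b\le\sum_jx_j$ coordinatewise, as the other cases are trivial.

#### 3.2.1 From equations to stage inequalities

Suppose that $d=k(p+1)-1$. Index the coordinates by the pairs $(h,i)\ne(0,1)$ with $0\le h\le p$ and $1\le i\le k$, and put $x_{j,0,1}=b_{0,1}=0$. The coordinates with first index $h$ form *block* $h$. An item *meets* a block if it has a nonzero entry there. Define
$$X_{j,h,i}=\sum_{\ell\le i}x_{j,h,\ell},\qquad B_{h,i}=\sum_{\ell\le i}b_{h,\ell},$$
$$W_j=\sum_{h,i}X_{j,h,i},\qquad W=\sum_jW_j,\qquad B=\sum_{h,i}B_{h,i}.$$
Further, set
$$A_{j,1}=0,\quad \rho_1=W-B,\qquad A_{j,i}=W_j+X_{j,0,i},\quad \rho_i=W+B_{0,i}\quad(i\ge2).$$
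Both $A_{j,i}$ and $\rho_i$ are nonnegative and nondecreasing in $i$. All these numbers are at most $mU\cdot\mathrm{poly}(k,p)$.

**Lemma 3** *A set $S$ solves VECTOR SUM if and only if*
$$\sum_{j\notin S}W_j+\sum_{j\in S}A_{j,i}\le\rho_i\qquad(1\le i\le k),\tag{2}$$
$$\sum_{j\in S}X_{j,h,i}\le B_{h,i}\qquad(1\le h\le p,\ 1\le i\le k).\tag{3}$$

*Proof* For $i\ge2$, inequality (2) is the inequality of (3) for $h=0$. For $i=1$, it reads $\sum_{j\in S}W_j\ge B$. A solution satisfies all of these with equality.

Conversely, adding the inequalities for all $(h,i)\neq(0,1)$ gives $\sum_{j\in S}W_j\le B$. Together with (2) for $i=1$, this forces each of them to be tight. Taking differences in $i$ yields $\sum_{j\in S}x_j=b$. □

We represent (2) by the time available for clearing and (3) by the supply available at $p$ hubs.

#### 3.2.2 A single road

**Lemma 4** *VECTOR SUM in dimension $k-1$ reduces to unit instances of BSRCDP with $k$ deadlines on a path. The size is at most $m^3U\cdot\mathrm{poly}(k)$, and the construction time is bounded in the same way up to logarithmic factors.*

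*Proof* Take $p=0$, and set
$$L=2mk+\rho_k+1,\qquad t_i=m(L+k+i)+\rho_i.$$
The deadlines increase strictly, and $t_k<(m+1)L$.

The gadget for item $j$ is a path with a *core* of $k+1$ consecutive unit demands. The two ends of the core have deadline $t_1$, and its inner nodes have deadlines $t_2,\dots,t_k$. Thus $i+1$ of its demands are due by stage $i$. There are $k+1$ unit supplies on each side:

- On the left, their distances from the core are $L$ and $L+W_j+i$ for $i=1,\dots,k$.
- On the right, their distances from the core are $L$ and $L+A_{j,i}+i$ for $i=1,\dots,k$.

On each side these distances increase strictly. The gadget ends at its outermost supplies. Consecutive gadgets are joined by paths of $t_k+1$ edges, which no plan can clear completely. All other nodes are empty. Since $t_k\le m^2U\cdot\mathrm{poly}(k)$, the size is as stated. We claim that a plan exists if and only if some $S$ satisfies (2).

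Let $S$ satisfy (2). At stage $i$, clear each core and the road from it to its $(i+1)$-th supply, on the right if $j\in S$ and on the left otherwise. These edge sets are nested and satisfy (1). The set for stage $i$ has size $m(L+k+i)$ plus the left side of (2), which is at most $t_i$.

Now consider any plan. Call the $L$ edges next to a core on one side an *approach*. Each core needs a completely cleared approach at stage 1. Since $t_k<(m+1)L$, each core has exactly one such approach, the same at all stages. Both ends of the core must use it at stage 1, so all $k$ core edges lie in $F_1$. At stage $i$, the core must therefore be connected to $i+1$ supplies on that side of its own gadget. Let $S$ be the set of items that use the right side. Counting edges shows that $|F_i|$ is at least $m(L+k+i)$ plus the left side of (2). Hence (2) holds, and Lemma 3 completes the proof. □

#### 3.2.3 Networks with hubs

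For $p\ge1$, let $H$ be the bipartite graph on the blocks $1,\dots,p$ and the items, in which each item is adjacent to the blocks it meets. Block 0 is not part of $H$.

**Lemma 5** *VECTOR SUM in dimension $k(p+1)-1$ reduces to unit instances of BSRCDP with $k$ deadlines and no empty nodes. The network is connected, has treewidth at most $\max\{1,\mathrm{tw}(H)\}$, and is planar if $H$ is. The size is at most $m^3U\cdot\mathrm{poly}(k,p)$, and the construction time is bounded in the same way up to logarithmic factors.*

*Proof* By Lemma 2 we may use integer amounts. Set
$$Q_{h,i}=(m+1)B_{h,i}+m,\qquad\Lambda=1+\max_{1\le h\le p}Q_{h,k},\qquad M=\rho_k+1,\qquad L=pkM.$$
A *long road* is a path of $L$ edges. The network has the following parts, and all nodes not mentioned are empty.

- For $h=1,\dots,p$ there is a *hub* $u_h$ with $D_i(u_h)=i\Lambda-Q_{h,i}$. This quantity increases with $i$ and exceeds $(i-1)\Lambda$. A pendant path at $u_h$ carries a supply of $\Lambda$ at each of the distances $0,M,\dots,(k-1)M$.
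- For each item $j$ there are nodes $c_j$ and $e_j$. A pendant path at $e_j$ carries one unit of supply at each of the distances $A_{j,1},\dots,A_{j,k}$, where units may share a node.
- Item $j$ has a *client* $y_{j,0}$ with $D_i(y_{j,0})=i$, joined to $c_j$ and to $e_j$ by long roads.
- For each block $h\ge1$ that it meets, item $j$ has a client $y_{j,h}$ with $D_i(y_{j,h})=1+(m+1)X_{j,h,i}$, joined to $c_j$ and to $u_h$ by long roads.
- A pendant path of $W_j$ edges at $c_j$ ends in a supply equal to the total demand of the clients of item $j$.

Let $J\le m(p+1)$ be the number of clients. The deadlines are
$$t_i=JL+p(i-1)M+\rho_i.$$
They increase strictly, and $t_k<(J+1)L$. If the graph is disconnected, join its components in a tree-like way by paths of $t_k+1$ edges that end at hubs or at nodes $c_j$. No plan can clear such a path completely.

The graph arises from $H$ by subdividing edges, attaching trees and joining components by bridges. This proves the statements on treewidth and planarity. There are at most $m+p$ connecting paths. Each of them, and the rest of the instance, has size at most $m^2U\cdot\mathrm{poly}(k,p)$. We claim that a plan exists if and only if some $S$ satisfies (2) and (3).

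Suppose that $S$ satisfies (2) and (3). Clear the following edges.

- For $j\notin S$, at stage 1, clear the pendant path at $c_j$ and the long roads from the clients of $j$ to $c_j$.
- For $j\in S$, at stage 1, clear the other long road of each client. By stage $i$, also clear the first $A_{j,i}$ edges of the pendant path at $e_j$.
- At each hub, clear the first $(i-1)M$ edges of the pendant path by stage $i$.

By (2), at most $t_i$ edges are cleared by stage $i$. The components of the nodes $c_j$ and $e_j$ satisfy (1) by construction. The component of $u_h$ has supply $i\Lambda$. By (3), its demand is at most
$$i\Lambda-Q_{h,i}+m+(m+1)\sum_{j\in S}X_{j,h,i}\le i\Lambda.$$
So we have a plan.

Conversely, consider any plan. Each client has demand at stage 1 and no supply, so one of its two long roads lies in $F_1$. Since $t_k<(J+1)L$, no further long road is ever cleared completely. Each client is thus attached to exactly one of the nodes $u_h,c_j,e_j$, and each of these nodes can obtain supply only from its own pendant path.

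At stage $i$ the hub's own demand exceeds $(i-1)\Lambda$, so the first $(i-1)M$ edges of its pendant path are cleared. These edges and the $J$ long roads leave room for at most $\rho_i<M$ other edges in $F_i$. In particular, every hub reaches a supply of exactly $i\Lambda$.

Let $S$ be the set of items $j$ that have no client attached to $c_j$. For $j\notin S$, all $W_j$ edges of the pendant path at $c_j$ are cleared at stage 1. For $j\in S$, the client $y_{j,0}$ is attached to $e_j$ and needs $i$ units at stage $i$, which requires $A_{j,i}$ edges. All of these count among the at most $\rho_i$ other edges, so (2) holds.

Finally, every client $y_{j,h}$ with $j\in S$ and $h\ge1$ is attached to $u_h$. Condition (1) gives
$$(m+1)\sum_{j\in S}X_{j,h,i}\le Q_{h,i}=(m+1)B_{h,i}+m,$$
and (3) follows by integrality. Lemma 3 completes the proof. □

### 3.3 Complexity results

We start from the following NP-complete problem (Garey and Johnson 1979).

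**EXACT COVER BY 3-SETS:** Given a family of three-element subsets of a finite set, does some subfamily partition the set?

**Theorem 1** *BSRCDP is strongly NP-complete even for unit instances on a path.*

*Proof* A feasible sequence is a certificate that can be checked in polynomial time. Passing to incidence vectors turns EXACT COVER BY 3-SETS into VECTOR SUM with $U=1$. Lemma 4 then produces a unit instance on a path in which all numbers are polynomially bounded. □

Applying Lemma 5 with $k=1$ to the same vectors recovers the theorem of Briskorn et al. (2020).

For fixed $k$ and $w$ we need instances of VECTOR SUM with few coordinates. We obtain them from constraint satisfaction problems (CSPs). A CSP has a set $Y$ of variables with values in $\{0,\dots,N-1\}$ and a family of *scopes*, which are nonempty subsets of $Y$. Each scope has a list of allowed assignments. The question is whether some assignment of $Y$ is allowed on every scope.

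**Lemma 6** *Fix $Y$, a family of scopes of size at most $q$, and a placement of the variables in $d$ coordinates with at most $r$ variables per coordinate. A CSP with these scopes reduces in time $\tilde O(N^q)$ to VECTOR SUM with $m=O(N^q)$ and $U=O(N^{r+2})$. Each item is nonzero only in the coordinates that hold a single variable or the variables of a single scope. The hidden constants are computable from the fixed data.*

*Proof* Call the variables and the scopes *objects*, and let $g$ be their number. Put $\Gamma=g^2+1$, and let $\lambda_v$ be the number of scopes containing $v$. An object *touches* the coordinates in which its variables are placed.

Create an item $(v,a)$ for each variable $v$ and value $a$. Create an item $(C,\tau)$ for each scope $C$ and allowed assignment $\tau$. An item is zero in every coordinate that its object does not touch.

For a coordinate $c$, let $Y_c$ be the set of variables placed there, and let $g_c$ be the number of objects touching it. The remaining item entries in $c$, and the target entry, are written in a mixed radix system. The digits are listed below from least to most significant. A digit is zero when its stated condition fails.

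| Digit | Radix | Item $(v,a)$ | Item $(C,\tau)$ | Target |
|---|---|---|---|---|
| One per $v'\in Y_c$ | $\Gamma N$ | $\lambda_v(N-a)$ if $v'=v$ | $\tau(v')$ if $v'\in C$ | $\lambda_{v'}N$ |
| Square digit | $\Gamma N^2$ | $\lambda_v(N^2-a^2)$ | $\sum_{v'\in C\cap Y_c}\tau(v')^2$ | $\sum_{v'\in Y_c}\lambda_{v'}N^2$ |
| One per object touching $c$ | $\Gamma$ | 1 if the object is $v$ | 1 if the object is $C$ | 1 |
| Leading digit | none | 1 | 1 | $g_c$ |

The bounds on $m$ and $U$ follow directly. A satisfying assignment selects one item per object, and these items sum to the target digit by digit.

Conversely, take a solution of VECTOR SUM. All non-leading target digits are below their radices. The leading digit therefore shows that at most $g_c\le g$ selected items are nonzero in coordinate $c$. In the first three rows of the table, an item's digit is at most $gN$, $gN^2$ and 1, respectively. Hence no carries occur, and the sum agrees with the target in every digit.

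By the third row, exactly one item is selected per object, say $(v,a_v)$ and $(C,\tau_C)$. The first two rows give
$$\sum_{C\ni v}\tau_C(v)=\lambda_va_v\quad(v\in Y),\qquad\sum_v\sum_{C\ni v}\tau_C(v)^2=\sum_v\lambda_va_v^2.$$
Expanding the square now yields $\sum_v\sum_{C\ni v}(\tau_C(v)-a_v)^2=0$. So the assignment $(a_v)$ agrees with every $\tau_C$ and satisfies the CSP. □

Combining Lemma 6 with Lemma 4 or Lemma 5 gives an instance of BSRCDP of size
$$n=O(N^{r+2+3q}),\tag{4}$$
and it is constructed within the same bound up to logarithmic factors.

**Theorem 2** *Fix $k,w\ge1$ and $\varepsilon>0$. In each of the following cases, provided that $d\ge2$, no algorithm decides unit instances of BSRCDP with $k$ deadlines in time $O(n^{d-\varepsilon})$.*

*(a) The network is a path, $d=k-1$, and SETH holds.*

*(b) The network has treewidth at most $w$, $d=k(w+1)-1$, and SETH holds.*

*(c) The network has treewidth at most $w$, where $w\ge3$, $d=k(w+2)-1$, and the 3-uniform hyperclique hypothesis holds.*

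*Parts (b) and (c) remain true for connected networks without empty nodes.*

*Proof* Suppose that such an algorithm exists. We may assume $\varepsilon\le1$, so that $d-\varepsilon\ge1$. Set $p=0$ in (a), $p=w$ in (b), and $p=w+1$ in (c). In each case $d=k(p+1)-1$.

Let $q\ge3$ be arbitrary in (a) and (b), and let $q=3$ in (c). Choose $r$ so large that $dr>q$ and
$$(r+2+3q)(d-\varepsilon)<(d-\varepsilon/2)\,r.$$
Consider a CSP with $dr$ variables whose scopes are all $q$-element sets of variables. Place $r$ variables in each coordinate and apply Lemma 6. Then apply Lemma 4 in case (a) and Lemma 5 in the other cases.

To bound the treewidth of $H$, take a central bag containing the $p$ blocks. For each item, attach a bag containing the item and its neighbors. In (b) the width is at most $p=w$. In (c) every item has at most three neighbors, so the width is at most $\max\{p-1,3\}=w$.

The supposed algorithm therefore applies. By (4) and the choice of $r$, it decides the CSP in time
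$$O\big(N^{(1-\varepsilon/(2d))\,dr}\big).\tag{5}$$

In (c), let the values be the vertices of a hypergraph, and allow on each scope exactly the assignments that form a hyperedge. Then (5) detects a hyperclique with $dr$ vertices faster than the hypothesis permits.

In (a) and (b), split the $\nu$ variables of a $q$-CNF formula into $dr$ parts of size at most $\lceil\nu/(dr)\rceil$. Treat each part as one CSP variable, with $N=2^{\lceil\nu/(dr)\rceil}$. On each scope, allow the assignments that satisfy all clauses lying within its parts. Every clause lies within some scope, and the lists can be computed in time $N^q\,\mathrm{poly}(\nu)$. By (5), $q$-SAT is solved in time $O(2^{(1-\varepsilon/(2d))\nu})$. The saving does not depend on $q$, which contradicts SETH. □

Road networks are usually close to planar. The product $kw$ remains necessary in that case.

**Theorem 3** *Under ETH there is a constant $\eta>0$ with the following property for all $k,w\ge1$. If unit instances with $k$ deadlines on planar networks of treewidth at most $w$ can be decided in time $O(n^\gamma)$, where $\gamma\ge1$, then $\gamma\ge\eta kw$.*

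*Without any hypothesis, BSRCDP on unit instances is W[1]-hard in the parameter $k$ on paths, and W[1]-hard in the treewidth on planar networks with a common deadline.*

*Proof* Consider a CSP with $kw\geq 2$ variables $z_{a,i}$, where $1\le a\le w$ and $1\le i\le k$, and with a constraint on every pair. Set $p=w^2$, and identify the blocks $1,\dots,p$ with the cells $(a,a')$ of a $w\times w$ grid. Block 0 stays unused.

In coordinate $i$ of cell $(a,a')$, place a *horizontal* copy of $z_{a,i}$ and a *vertical* copy of $z_{a',i}$. Impose the following constraints on the copies.

1. The horizontal copies of $z_{a,i}$ in cells $(a,a')$ and $(a,a'+1)$ are equal.
2. The vertical copies of $z_{a',i}$ in cells $(a,a')$ and $(a+1,a')$ are equal.
3. The two copies of $z_{a,i}$ in cell $(a,a)$ are equal.
4. For $(a,i)\ne(a',i')$, the horizontal copy of $z_{a,i}$ and the vertical copy of $z_{a',i'}$ in cell $(a,a')$ satisfy the original constraint.

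The first three families make all copies of a variable equal, so the new CSP is equivalent to the old one. Apply Lemmas 6 and 5 with $r=q=2$. By (4), the resulting instance has size $O(N^{10})$.

Every item meets one cell or two neighboring cells. Thus $H$ arises from a subgraph of the grid by replacing edges with parallel paths of length two and adding leaves. It is planar. For $w=1$ it is a star. For $w\ge2$, take a tree decomposition of the grid of width $w$, and attach a bag of size at most three for each item. In both cases $\mathrm{tw}(H)\le w$.

To encode 3-coloring of a graph with $\nu$ nodes, split the nodes into $kw$ parts and let $N=3^{\lceil\nu/(kw)\rceil}$. For each pair of parts, allow the proper colorings of their union. An $O(n^\gamma)$ algorithm then decides 3-colorability in time $3^{10\gamma\nu/(kw)}\,\mathrm{poly}(\nu)$. Let $\sigma$ be the constant that ETH provides for 3-coloring. Since $10\log_23<16$, we obtain $\gamma\ge\sigma kw/16$. The choice $\eta=\min\{1,\sigma/16\}$ also covers the case $kw=1$.

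Finally, finding a clique of size $\kappa$ is W[1]-hard (see Cygan et al. 2015), and it is a CSP with $\kappa$ variables and a constraint on every pair. The construction above with $k=1$ and $w=\kappa$ proves the claim for planar networks. For paths, place one variable in each of $\kappa$ coordinates and apply Lemmas 6 and 4 with $k=\kappa+1$. By (4), both reductions take time $f(\kappa)N^{O(1)}$ for a computable function $f$. □

## 4 Dynamic programming algorithm

Section 4.1 explains how tables of partial solutions are kept small and combined. Section 4.2 gives the recursion and its running time. In this section, $O$ and $\tilde O$ hide factors that depend on $k$, $w$ and the dimension, and $\tilde O$ also hides powers of logarithms.

### 4.1 Basic idea

At each stage, a partial plan is summarized by the number of edges it clears and by the shortage in each component that can still grow. A bag of a tree decomposition meets at most $w+1$ components, so $k(w+2)$ numbers suffice. Smaller values are better in every coordinate.

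We say that a subset of a set $\mathcal A$ of vectors *represents* $\mathcal A$ if each vector of $\mathcal A$ is coordinatewise at least some vector of the subset.

**Lemma 7** *Let $1\le\ell\le R$ and $\delta\geq1$ be integers, and let $\mathcal A\subseteq\{-R,\dots,R\}^\delta$ and $\mathcal B\subseteq\{-\ell,\dots,\ell\}^\delta$.*

*(i) A set of $O(R^{\delta-1})$ vectors representing $\mathcal A$ can be found in time $\tilde O(|\mathcal A|)$.*

*(ii) A set of $O(R^{\delta-1})$ vectors representing the sumset $\mathcal A+\mathcal B$ can be found in time $\tilde O(|\mathcal A|+R^{\delta-1}\ell)$.*

*Proof* Tile $\mathbb Z^\delta$ with the cubes $\ell z+\{0,\dots,\ell-1\}^\delta$, where $z\in\mathbb Z^\delta$. Two cubes lie on the same *diagonal* if their indices differ by a multiple of $(1,\dots,1)$. The cubes meeting $\{-R,\dots,R\}^\delta$ form a box of side $O(R/\ell)$. Every diagonal through this box meets its boundary, so there are $O((R/\ell)^{\delta-1})$ such diagonals.

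On one diagonal, every vector of a lower cube is smaller than every vector of a higher cube. We therefore obtain a representing subset by keeping, on each diagonal, only the part of $\mathcal A$ in the lowest occupied cube. This is done by sorting. With cubes of side one, it proves (i).

For (ii), add $\mathcal B$ to each retained part separately. After a translation, this is one multiplication of polynomials with $O(\ell^\delta)$ coefficients, which takes time $\tilde O(\ell^\delta)$ by the fast Fourier transform. All parts together take time $\tilde O(R^{\delta-1}\ell)$. Apply (i) to the union of the results. □

### 4.2 Recursion and running time

**Theorem 4** *An instance of BSRCDP with integer amounts, size $n$, $k$ deadlines and treewidth at most $w$ can be solved to optimality, or shown to be infeasible, in time $\tilde O(n^{k(w+2)})$. On trees $\tilde O(n^{2k})$ suffices, and on paths $\tilde O(n^{k+3})$ suffices.*

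*Proof* A nice tree decomposition of width at most $w$ with $O(n)$ steps can be computed in time $O(n)$ (Bodlaender 1996; Cygan et al. 2015, Chap. 7). Its leaves and its root have empty bags. Each step other than a leaf introduces a node, introduces an edge, forgets a node, or joins two children with equal bags. Each edge is introduced exactly once, and each node is forgotten exactly once.

For a step $z$, let $Z_z$ be its bag. Let $V_z$ be the set of nodes forgotten, and $E_z$ the set of edges introduced, in the subtree of $z$. Put
$$\mu(z)=|E_z|+s(V_z)+D_k(V_z),\qquad R=1+\mu(\mathrm{root})=O(n).$$

A *partial plan* at $z$ is a chain $F_1\subseteq\dots\subseteq F_k\subseteq E_z$ such that, for each $i$, every component of $(V_z\cup Z_z,F_i)$ that avoids the bag satisfies (1). Its *pattern* consists of the $k$ partitions of the bag induced by the components. Its *vector* has, for each stage $i$, the entry $|F_i|$ and one *shortage*
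$$D_i(K\cap V_z)-s(K\cap V_z)$$
for each class of the partition, where $K$ is the component containing that class. There are at most $\delta=k(w+2)$ entries, each of absolute value at most $\mu(z)$. The number of patterns depends only on $k$ and $w$.

For each step and pattern, we store $O(R^{\delta-1})$ vectors that represent the vectors of all partial plans with this pattern. A leaf stores the zero vector. The other steps are handled as follows.

- *Introduce a node.* At every stage, add a singleton class with shortage zero.
- *Introduce an edge.* Try all $k+1$ possibilities: the edge is first cleared at some stage, or it is never cleared. At each stage at which it is present, increase the edge count by one. If its ends lie in different classes at that stage, merge these classes and add their shortages.
- *Forget a node $v$.* At every stage $i$, add $D_i(v)-s_v$ to the shortage of the class of $v$, and remove $v$ from the class. If the class becomes empty, require its shortage to be at most zero and delete that entry.
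- *Join.* For each pair of patterns of the children, form their finest common coarsening at every stage. Convert the vectors of both children to this pattern by adding the shortages of merged classes. Then take the sumset.

Applied to complete tables, these rules produce exactly the vectors of the partial plans. For the first three rules this follows directly from the definitions. At a join, the two sides have disjoint edge sets and share only the bag. So the partial plans are precisely the stagewise unions of partial plans of the children, and no node or edge is counted twice.

Every rule preserves the coordinatewise order, and the only test is an upper bound on an entry. We may therefore replace each table by a representing subset. We use Lemma 7(ii) for the sumsets and Lemma 7(i) after every step.

At the root, the vectors have the form $(|F_1|,\dots,|F_k|)$. By Lemma 1, the instance is feasible if and only if a stored vector is at most $(t_1,\dots,t_k)$. The least last entry among such vectors is the optimal length. A plan is recovered by backtracking. At a join, this means scanning one converted table and looking up the difference in the other.

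Each step other than a join takes time $\tilde O(R^{\delta-1})$. A join with children $z'$ and $z''$ takes time
$$\tilde O\big(R^{\delta-1}(1+\min\{\mu(z'),\mu(z'')\})\big).$$
The weight $\mu$ is additive at joins and never decreases towards the root. Whenever a unit of weight lies on the lighter side of a join, the weight of its subtree at least doubles. The minima therefore sum to at most $R\log_2R$, and the total time is $\tilde O(n^\delta)$.

For a tree, choose a root and store tables only for bags with one node. Their dimension is $2k$. To pass from a child $u$ to its parent $v$, introduce $v$, introduce the edge $uv$, and forget $u$, reducing the table only afterwards. These three operations turn each vector into at most $k+1$ vectors. The tables from different children are then joined at the bag $\{v\}$. The analysis above applies with $\delta=2k$.

For a path, let $\mathcal A(P,i)$ be the set of vectors $(|F_1|,\dots,|F_i|)$ of chains within a subpath $P$ that satisfy (1) on $P$ at stages $1,\dots,i$. The set $\mathcal A(P,0)$ contains only the empty vector. There are two cases.

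- $F_i$ contains all edges of $P$. This is allowed exactly when $D_i(P)\le s(P)$, and it contributes $\mathcal A(P,i-1)\times\{|E(P)|\}$.
- $F_i$ omits an edge that splits $P$ into $P'$ and $P''$. This contributes $\mathcal A(P',i)+\mathcal A(P'',i)$.

Altogether $O(n^3)$ sumsets are formed, each in time $\tilde O(n^k)$. The answer is read from the table of the whole path for $i=k$, as before. □

## 5 Conclusion

With binary supplies and demands, the difficulty of BSRCDP is governed by the product of the number of deadlines and the treewidth. Either quantity alone suffices for strong NP-completeness if it is unrestricted, and fixing both makes the problem polynomial. The optimal exponent is determined up to one for every treewidth $w\ge3$ under the hyperclique hypothesis, and for trees with $k\ge2$ under SETH. On planar networks its order of growth is determined under ETH.

Several questions remain. For treewidth two, the bounds $3k-1$ and $4k$ leave a larger gap. It is open whether Theorem 2(c) follows from SETH, and whether the remaining gap of one can be closed. The results concern exact solution and do not change the known approximation bounds. For applications, they suggest studying how much is lost by grouping deadlines into a few urgency classes.
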